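# Note

Claude

*Autonomous unpublished manuscript*

# A short proof that stable matching takes sublinear parallel time

**Abstract**

Feder, Megiddo and Plotkin showed that a stable matching, if one exists, can be found in $O(\sqrt m\log^3 m)$ time on an $m^4$-processor CRCW PRAM, where $m$ is the total length of the preference lists. The lists are strict but may be incomplete, and the instance need not be bipartite. A short, self-contained proof of this theorem is given. One run of a Newton iteration yields a 2-SATISFIABILITY instance whose solutions are exactly the stable matchings. The time bound is unchanged, and $m^3$ processors suffice.

*Keywords:* Stable matching; Parallel algorithms; Path following; 2-satisfiability

## 1. Introduction

This note concerns the stable matching problem for strict, possibly incomplete, preference lists of total length $m$. Feder, Megiddo and Plotkin [5, Theorem 6.3] proved that three tasks take $O(\sqrt m\log^3 m)$ parallel time: finding the individuals who are matched in stable matchings, finding a stable matching if there is one, and describing all stable matchings by a 2-SATISFIABILITY instance. They use $m^3$ processors for the first task and $m^4$ for the others.

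Their proof, the only one known to us, passes through networks of non-expansive gates. It combines Subramanian's reduction [13], a convergence lemma for networks, a linear relaxation shown to be feasible by Brouwer's theorem, a transformation of the linear program that supplies a starting point, a general interior point theorem, and Feder's structure theory for fixed points. The resulting algorithm solves $O(m)$ linear programs.

We keep the idea of following an interior path, but apply it directly to the matrix that records the preferences. The quadratic form of this matrix is a sum of squares. This one fact shows both that Newton's method can follow the path and that a threshold test at its end determines all the clauses. None of the ingredients listed above is needed, and all three tasks are done with $m^3$ processors. References are given for credit only. We do not treat the results of [5] on general non-expansive networks.

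Section 2 introduces the matrix and the notion of a tight cover. Section 3 computes a tight cover, and Section 4 derives the theorem from it.

## 2. Pairs and domination

Each individual has a strictly ordered list of some of the others. A *pair* is a set of two individuals who list each other, and $E$ is the set of pairs. Thus $|E|\le m/2$. We discard list entries that do not give pairs, ignore individuals with empty lists, and assume $E\ne\emptyset$.

A pair $f$ *dominates* a pair $e$ if $f=e$, or if they have a common member who prefers $f$ to $e$. A *matching* is a set of disjoint pairs. A matching $M$ is *stable* if every pair is dominated by some pair of $M$. This is the usual requirement that no pair blocks $M$.

Let $A$ be the $E\times E$ matrix with $A_{ef}=1$ if $f$ dominates $e$, and $A_{ef}=0$ otherwise. Write $\mathbf 1$ for the all-ones vector. If $y$ is the incidence vector of a stable matching, then its *slack* $z=Ay-\mathbf 1$ is an integer vector with

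$$z\ge 0,\qquad y^Tz=0. \tag{1}$$

The equality holds because a pair of the matching meets no other pair of it.

**Lemma 2.1.** *For every $w\in\mathbb R^E$,*

$$w^TAw=\frac12\sum_v\Big(\sum_{e\ni v}w_e\Big)^2\ \ge\ 0,$$

*where $v$ ranges over the individuals.*

**Proof.** On both sides, $w_e^2$ has coefficient 1. If distinct pairs $e,f$ meet, then they share exactly one individual and exactly one of them dominates the other, so $w_ew_f$ has coefficient 1 on both sides. No other terms occur. □

The lemma is a quadratic version of the self-duality found by Roth, Rothblum and Vande Vate [12] and extended to non-bipartite instances by Abeledo and Rothblum [1]. It gives the following well-known fact (see [7]).

**Corollary 2.2.** *All stable matchings match the same individuals.*

**Proof.** Let $y,y'$ be incidence vectors of stable matchings, with slacks $z,z'$. By (1),

$$(y-y')^TA(y-y')=(y-y')^T(z-z')=-y^Tz'-y'^Tz\le0.$$

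By Lemma 2.1, $\sum_{e\ni v}(y_e-y'_e)=0$ for every $v$. □

**Definition 2.3.** A set $F\subseteq E$ is a *tight cover* if, for every stable matching $M$, we have $M\subseteq F$ and the slack of $M$ vanishes on $F$.

## 3. Domination and path following

### 3.1. Central vectors

By Lemma 2.1, the conditions (1) with $y\ge0$ form a monotone linear complementarity problem. Kojima, Mizuno and Yoshise [8] solve such problems by path following. We use a path that begins at $\mathbf 1$, so that no starting point has to be constructed. Below, $\|\cdot\|$ is the Euclidean norm or its operator norm.

**Definition 3.1.** For $\lambda>0$ and $x\in\mathbb R^E$, define vectors $s$ and $r$ by

$$s=\mathbf 1+\lambda(Ax-\mathbf 1),\qquad r_e=1-x_es_e .$$

The vector $x$ is *$\varepsilon$-central for $\lambda$* if all its entries are positive and $\|r\|\le\varepsilon$.

If $x$ is $\frac12$-central, then for every $e$,

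$$\tfrac12\le x_es_e\le\tfrac32,\qquad s_e>0,\qquad x_e\le\tfrac32. \tag{2}$$

For the last bound, suppose $x_e\ge1$. Then $(Ax)_e\ge x_e\ge1$, so $s_e\ge1$ and $x_e\le x_es_e\le\frac32$.

As in linear programming (see Ye [14]), a point far enough along the path reveals which variables must vanish.

**Proposition 3.2.** *If $x$ is $\frac12$-central for some $\lambda>8m^2$, then $F=\{e: s_e\le 2m\}$ is a tight cover.*

**Proof.** Let $M$ be a stable matching with incidence vector $y$ and slack $z$. By Lemma 2.1,

$$0\le\lambda(x-y)^TA(x-y)=(x-y)^T(s-\mathbf 1-\lambda z).$$

Expanding, and using (1) and (2), we get

$$y^Ts+\lambda x^Tz\ \le\ x^Ts-x^T\mathbf 1+|M|\ \le\ \tfrac52|E|\ \le\ 2m .$$

Every term in the two sums on the left is non-negative. Hence $e\in M$ implies $s_e\le2m$, that is, $e\in F$. If $z_e\ne0$, then $z_e\ge1$, so $x_e\le2m/\lambda<1/(4m)$. In that case $s_e\ge1/(2x_e)>2m$, that is, $e\notin F$. □

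### 3.2. Following the path

We alternate between making $x$ more central and increasing $\lambda$. The first step is modelled on the Newton step of Roos and Vial [11].

**Lemma 3.3.** *Let $x$ be $\frac12$-central for $\lambda$, and put $X=\operatorname{diag}(x)$ and $B=I+\lambda XAX$. Then $\|Bw\|\ge\|w\|$ for all $w$, and the vector*

$$x'=x+Xh,\qquad\text{where } h=B^{-1}r,$$

*is $\frac14$-central for $\lambda$.*

**Proof.** Lemma 2.1, applied to $Xw$, gives $\|w\|^2\le w^TBw\le\|w\|\,\|Bw\|$. Thus $B$ is invertible and $\|h\|\le\|r\|\le\frac12$. In particular, $x'_e=x_e(1+h_e)>0$. Let $s',r'$ be the vectors associated with $x'$. Then

$$Xs'=Xs+\lambda XAXh=(\mathbf 1-r)+(r-h)=\mathbf 1-h .$$

So $x'_es'_e=(1+h_e)(1-h_e)$, which means $r'_e=h_e^2$. Therefore $\|r'\|\le\|h\|^2\le\frac14$. □

**Lemma 3.4.** *If $x$ is $\frac13$-central for $\lambda$ and $0\le\theta\le1/(9\sqrt m)$, then $x$ is $\frac12$-central for $(1+\theta)\lambda$.*

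**Proof.** The vector $s$ changes by $\theta(s-\mathbf 1)$, so $r_e$ changes by $\theta(x_e-x_es_e)$. By (2), this is at most $\frac32\theta$ in absolute value. Hence $\|r\|$ grows by at most $\frac32\theta\sqrt m\le\frac16$. □

### 3.3. Parallel implementation

Our model is the concurrent-read concurrent-write (CRCW) PRAM with unit-cost arithmetic on words of $O(\log m)$ bits. With $m^3$ processors, it takes $O(\log m)$ time to build $A$ or to multiply two matrices of order $O(m)$. We store numbers to $k=\lceil c\log m\rceil$ binary places, where $c$ is a sufficiently large absolute constant.

The Newton step is computed by repeated squaring, a standard method for well-conditioned systems (cf. Pan and Reif [10]). The gap between $\frac14$ and $\frac13$ absorbs the errors.

**Lemma 3.5.** *Given a $\frac12$-central vector for $\lambda\le8m^2$, a $\frac13$-central vector for $\lambda$ can be found in $O(\log^2m)$ time with $m^3$ processors. Input and output have $k$ binary places.*

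**Proof.** We use the notation of Lemma 3.3. On the box $[0,2]^E$, the entries of $s$ and the partial derivatives of $r$ are $O(m^3)$ in absolute value. By (2), $\frac32\ge x'_e\ge1/(2s'_e)=\Omega(m^{-3})$. So for a small absolute constant $\gamma>0$, every vector within distance $\delta=\gamma m^{-4}$ of $x'$ is $\frac13$-central. Since $\|X\|\le\frac32$, it suffices to find $h$ to within $\delta/2$ and then round $x+Xh$.

Put $L=10m^3$. Since $\|A\|\le m/2$, we have $\|B\|\le1+9m^3\le L$. Define

$$C_0=I-L^{-2}B^TB,\qquad h_0=L^{-2}B^Tr,\qquad C_{j+1}=C_j^2,\qquad h_{j+1}=h_j+C_jh_j .$$

The symmetric matrix $C_0$ has its eigenvalues in $[0,1-L^{-2}]$. By induction, $h_j=(I-C_j)h$. Hence

$$\|h-h_j\|\le(1-L^{-2})^{2^j},$$

which is at most $\delta/4$ after $j=O(\log m)$ stages. Each stage takes $O(\log m)$ time.

Rounding a matrix or vector to $k$ places changes it by at most $m2^{-k}$ in norm. All $C_j$ and $h_j$ have norm at most 1, so a stage followed by rounding turns errors of at most $\eta\le1$ into errors of at most $4\eta+m2^{-k}$. The accumulated error is therefore at most $5^jm2^{-k}$, which is below $\delta/4$ when $c$ is large enough. □

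Counting the iterations now gives a sublinear time bound. This use of path following goes back to Goldberg, Plotkin, Shmoys and Tardos [6].

**Theorem 3.6.** *A tight cover can be found in $O(\sqrt m\log^3m)$ time on an $m^3$-processor CRCW PRAM.*

**Proof.** Start with $x=\mathbf 1$, and let $\lambda$ be the largest power of 2 not exceeding $m^{-2}$. Then $|r_e|\le\lambda|E|\le1/(2m)$ for all $e$, so $x$ is $\frac12$-central. While $\lambda\le8m^2$, repeat two steps:

1. Make $x$ $\frac13$-central by Lemma 3.5.
2. Multiply $\lambda$ by $1+\theta$, where $1/(10\sqrt m)\le\theta\le1/(9\sqrt m)$ is chosen so that the product has $k$ binary places.

By Lemma 3.4, $x$ is $\frac12$-central after each round. The loop ends after $O(\sqrt m\log m)$ rounds, and Proposition 3.2 then gives a tight cover. □

## 4. Tight covers and stable matching

Let $\ell_v$ be the length of the list of $v$. Following Subramanian [13], we describe a matching by boolean variables $p_{v,i}$ for $0\le i\le\ell_v$. The *code* of a matching sets $p_{v,i}=1$ exactly when $v$ is matched to one of its first $i$ choices. Descriptions of stable matchings by clauses of size two are known from Feder [4] (see also [7]). A tight cover lets us write such clauses down directly.

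Suppose that the pair $e=\{u,v\}$ is the $i$th choice of $u$ and the $j$th choice of $v$. When discussing $e$, we abbreviate

$$a=p_{u,i-1},\qquad a'=p_{u,i},\qquad b=p_{v,j-1},\qquad b'=p_{v,j}.$$

**Definition 4.1.** For $F\subseteq E$, the system $\Phi_F$ consists of $p_{v,0}=0$ for every individual $v$, together with the following conditions for every pair $e$:

$$
\begin{array}{llll}
a'=1-b,\quad & b'=1-a,\quad & a+b\le1\quad & \text{if } e\in F,\\[2pt]
a'=a, & b'=b, & a+b\ge1 & \text{if } e\notin F.
\end{array}\tag{3}
$$

Each condition involves at most two boolean variables, so $\Phi_F$ is a 2-SATISFIABILITY instance with $O(m)$ variables and clauses.

**Proposition 4.2.** *If $F$ is a tight cover, then the solutions of $\Phi_F$ are exactly the codes of the stable matchings.*

**Proof.** The code of any matching, with incidence vector $y$, satisfies

$$a'=a+y_e,\qquad b'=b+y_e,\qquad (Ay)_e=a+b+y_e. \tag{4}$$

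Suppose that the matching is stable. If $e\in F$, then $a+b+y_e=1$, which gives the first row of (3). If $e\notin F$, then $y_e=0$ and $a+b\ge1$, which gives the second.

Conversely, take a solution of $\Phi_F$. Put $y_e=1-a-b$ for $e\in F$, and $y_e=0$ otherwise. In either row of (3),

$$y_e\in\{0,1\},\qquad a'-a=b'-b=y_e,\qquad a+b+y_e\ge1.$$

Summing along the list of $v$ shows that $p_{v,i}$ is the sum of $y_e$ over the first $i$ pairs on that list. Since $p_{v,\ell_v}\le1$, the vector $y$ describes a matching, and $p$ is its code. By (4), $Ay\ge\mathbf 1$, so the matching is stable. □

It remains to solve $\Phi_F$. We include the standard argument, which uses the implication graph of Aspvall, Plass and Tarjan [2]. A parallel algorithm was given by Cook and Luby [3]; see [9] for the basic PRAM techniques.

**Lemma 4.3.** *A 2-SATISFIABILITY instance with $O(m)$ variables and clauses can be solved, or found unsatisfiable, in $O(\log^2m)$ time with $m^3$ processors.*

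**Proof.** For each clause $\alpha\vee\beta$ (possibly with $\alpha=\beta$), draw arcs $\bar\alpha\to\beta$ and $\bar\beta\to\alpha$. Compute reachability by $O(\log m)$ boolean matrix squarings. Let $R(\alpha)$ be the bit string marking the literals from which $\alpha$ is reachable, including $\alpha$ itself. In lexicographic order, $R$ does not decrease along an arc.

If $R(\alpha)=R(\bar\alpha)$ for some $\alpha$, then $\alpha$ and $\bar\alpha$ imply each other, and there is no solution. Otherwise, make $\alpha$ true exactly when $R(\alpha)>R(\bar\alpha)$. A false clause $\alpha\vee\beta$ would give

$$R(\alpha)<R(\bar\alpha)\le R(\beta)<R(\bar\beta)\le R(\alpha),$$

which is impossible. □

We arrive at the theorem of [5], with $m^3$ processors in all three parts.

**Theorem 4.4.** *Consider an instance, not necessarily bipartite, with strict and possibly incomplete preference lists of total length $m$. In $O(\sqrt m\log^3m)$ time, a deterministic $m^3$-processor CRCW PRAM can*

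(i) *find the set of individuals who are matched in stable matchings;*

(ii) *find a stable matching, or report that none exists;*

(iii) *construct a 2-SATISFIABILITY instance with $O(m)$ variables and clauses whose solutions are exactly the codes of the stable matchings.*

**Proof.** Compute a tight cover $F$ by Theorem 3.6 and write down $\Phi_F$. Proposition 4.2 gives (iii). Solving $\Phi_F$ by Lemma 4.3 and reading off $y_e=a'-a$ gives (ii). By Corollary 2.2, the individuals matched in this one matching form the set in (i). If there is no stable matching, that set is empty. □
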